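\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\W}[1]{\ensuremath{\mathrm{W}[#1]}}
\newcommand{\FPT}{\ensuremath{\mathrm{FPT}}}
\newcommand{\prob}[1]{\textnormal{$p$-\textsc{#1}}}
\newcommand{\size}{\prob{Size-CSP}}
\newcommand{\logsize}{\prob{Log-Size-CSP}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\Out}{Out}
\newcommand{\problembox}[4]{\begin{center}\fbox{\begin{tabular}{rp{0.7\textwidth}}
\multicolumn{2}{l}{#1}\\[2pt]
\textit{Instance:}&#2\\ \textit{Parameter:}&#3\\ \textit{Problem:}&#4
\end{tabular}}\end{center}}

\title{Uniform CSP is in W[1] under a Logarithmically Scaled Parameter\\
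and with Logarithmically Many Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majdoddin (2018) proved that uniform CSP, in which every relation is listed in
the input, is in \W1 when the parameter is the number $k$ of nonzero variables
in the solution. We prove this containment for a more general problem and a
smaller parameter. Let the solution violate up to $\ell$ constraints, and let
$n$ be the input length. Let $\Delta\le n$ bound the domain size, the arities,
the number of tuples per relation and the number of constraints per variable.
We show that the problem is in \W1 with parameter
$\lceil (k\log\Delta+\ell)/\log n\rceil$.

The problem is \W1-complete even for $\ell=0$ and $\Delta\le4$. The
denominator cannot be enlarged by an unbounded, efficiently computable,
nondecreasing factor unless $\FPT=\W1$. With $n^{\varepsilon}$ violations and
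parameter $k$, the problem is \W2-hard.

Finally, we add weights that must sum to a target. For every fixed $c$, the
problem with weights of $O(\log^c n)$ bits and parameter
$k+\lceil\ell/\log n\rceil$ is in \W1. In particular, parameterized
\textsc{Subset-Sum} with quasi-polynomial weights is in \W1.
\end{abstract}

\section{Introduction}

An instance of the Constraint Satisfaction Problem (CSP) has a finite domain
$D$, a set $V$ of variables and a sequence $C_1,\dots,C_m$ of constraints.
Each constraint applies a relation over $D$ to a tuple of variables. A mapping
from $V$ to $D$ is called an \emph{assignment}. It \emph{satisfies} a
constraint if it sends the tuple of variables into the relation, and it
\emph{violates} the constraint otherwise. We consider the \emph{uniform}
problem in the sense of Kolaitis and Vardi \cite{KV00}, where the domain and
all tuples of all relations are written out in the input. The relations are
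arbitrary, and so are their arities.

One element $\mathbf 0\in D$ is distinguished. The \emph{size} of an
assignment is its number of nonzero variables. The problem \size\ asks for a
satisfying assignment of size $k$, with $k$ as the parameter. It contains
\prob{Clique} and \prob{Perfect-Code}, and Majdoddin \cite{Maj18} proved that
it is in \W1.

We strengthen this result in two ways at once. We allow violated constraints,
and we measure the solution on the scale of $\log n$, where $n$ is the length
of the input. Write $\lg x:=\lceil\log_2x\rceil$. The \emph{local size}
$\Delta$ of an instance is the least integer $\Delta\ge2$ such that
\begin{itemize}
\item $|D|\le\Delta$,
\item every relation has arity at most $\Delta$ and at most $\Delta$ tuples, and
\item every variable occurs in at most $\Delta$ constraints.
\end{itemize}
This places no restriction on the instance, and $\Delta\le n$ always holds.

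\problembox{\logsize}
{A uniform CSP instance with $\mathbf 0\in D$, and $k,\ell\ge0$.}
{$\kappa:=\lceil (k\lg\Delta+\ell)/\lg n\rceil$.}
{Is there an assignment of size $k$ that violates at most $\ell$ constraints?}

The main result of this paper is the following.

\begin{theorem}\label{thm:main}
$\logsize\in\W1$.
\end{theorem}

For $\ell=0$ we have $\kappa\le k$, so Theorem~\ref{thm:main} contains the
main theorem of \cite{Maj18}. It also shows that this theorem survives
$f(k)\log n$ violations, for every computable $f$. When $\Delta=n^{o(1)}$, a
bounded parameter admits solutions of unbounded size. When $\Delta$ is
constant, it admits solutions of logarithmic size. Placing an ``exactly one''
constraint on every closed neighborhood of a graph gives an example.

\begin{corollary}
Given a graph with $n$ vertices and maximum degree $d\ge1$, consider the
problem of choosing $k$ vertices so that all but at most $\ell$ vertices have
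exactly one chosen vertex in their closed neighborhood. This problem is in \W1
with parameter $\lceil(k\lg(d+1)+\ell)/\lg n\rceil$.
\end{corollary}

The next theorem shows that the problem remains hard for constant $\Delta$,
and it limits further improvements of the parameter.

\begin{theorem}\label{thm:hard}
The following hold already over the Boolean domain.
\begin{enumerate}
\item[(a)] \logsize\ is \W1-complete on instances with $\ell=0$ and
$\Delta\le4$.
\item[(b)] Let $g(n)\ge1$ be an integer function that is nondecreasing,
unbounded and computable in time $n^{O(1)}$. If the instances in (a) form a
problem in \W1 under the parameter $\lceil k\lg\Delta/(g(n)\lg n)\rceil$, then
$\FPT=\W1$.
\item[(c)] For every $\varepsilon>0$, the problem with parameter $k$ is
\W2-hard on instances with $\ell\le n^{\varepsilon}$.
\end{enumerate}
\end{theorem}

We do not settle the range of $\ell$ between $f(k)\log n$ and
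$n^{\varepsilon}$. Theorems~\ref{thm:main} and~\ref{thm:hard}(a) determine
when the problem has subexponential algorithms. Here $o(x)$ means $O(x/a(x))$
for some computable, nondecreasing and unbounded function $a$.

\begin{corollary}\label{cor:subexp}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\FPT=\W1$.
\item[(ii)] \logsize\ can be decided in time $2^{o(k\lg\Delta+\ell)}n^{O(1)}$.
\item[(iii)] Boolean \size\ with $\Delta\le4$ can be decided in time
$2^{o(k)}n^{O(1)}$.
\end{enumerate}
\end{corollary}

This line of work begins with Cesati \cite{Ces02}, who placed
\prob{Perfect-Code} in \W1 by counting the satisfied constraints instead of
visiting them. Majdoddin extended the idea to relations whose tuples have
boundedly many nonzero entries \cite{Maj17}, and then, by M\"obius inversion,
to all listed relations \cite{Maj18}. For finite families of relations,
dichotomies between \FPT\ and \W1-completeness are due to Marx \cite{Mar05}
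and to Bulatov and Marx \cite{BM14}. Kar, Saha and Sahu \cite{KSS26} study
parameterized approximation of the number of violated constraints. We know of
no earlier containment in \W1 for arbitrary listed relations that covers
either of our two extensions.

Dividing a parameter by $\log n$ is the classical way to connect parameterized
and subexponential complexity \cite{CG07,FG06}. It has recently been used to
base lower bounds on $\FPT\ne\W1$ alone \cite{Mol26,Exa26}, and our derivation
of Corollary~\ref{cor:subexp} follows this pattern. The new part is the
containment. The program of \cite{Maj18} guesses the $k$ nonzero values and
then runs through all their subsets, so neither its number of guesses nor its
checking time is bounded in terms of $\kappa$. We show that some optimal
assignment splits into $O(\kappa^2)$ pieces from a family of polynomial size.
The pieces are arranged so that each constraint needs only polynomially many
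combinations of them. We then extend the M\"obius inversion of \cite{Maj18}
to compute the exact number of violations, as long as that number is
logarithmic.

Majdoddin \cite{Maj18} also treats a weighted problem, with weights up to
$n^{f(k)}$. We extend this range as well. Fix a computable function $f$ and an
integer $c\ge1$.

\problembox{$\prob{WCSP}(f,c)$}
{A uniform CSP instance with $\mathbf 0\in D$, numbers $k,\ell\ge0$, a weight
for each variable and a target $t$. The weights and $t$ are nonnegative
integers of at most $f(k)(\lg n)^c$ bits.}
{$k+\lceil\ell/\lg n\rceil$.}
{Is there an assignment of size $k$ that violates at most $\ell$ constraints
and whose nonzero variables have total weight $t$?}

Note that here $k$ itself is part of the parameter. We write
$\prob{Subset-Sum}(f,c)$ for the Boolean case with no constraints and
$\ell=0$.

\begin{theorem}\label{thm:weights}
For every computable $f$ and every fixed $c\ge1$, the problems
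$\prob{WCSP}(f,c)$ and $\prob{Subset-Sum}(f,c)$ are in \W1.
\end{theorem}

For $c=1$ and $\ell=0$ this is known, by Abboud, Lewi and Williams
\cite{ALW14} for \textsc{Subset-Sum} and by \cite{Maj18} for Boolean CSP. For
unrestricted binary weights, \cite{ALW14} gives a randomized reduction from
\textsc{Subset-Sum} to \prob{Clique}. The best unconditional containment we
know for such weights is in \W2, due to Lohrey \cite{Loh26}, and we do not
settle that case. Our proof iterates the squaring trick of \cite{ALW14}. The
iteration goes back to Rankin's progression-free sets \cite{Ran61}, and it
appears as a communication protocol in \cite{HPSSS24}.

\paragraph{Notation}
We use the terminology of \cite{FG06}, and reductions are deterministic
many-one fpt-reductions. We write $[r]:=\{1,\dots,r\}$ and assume $n\ge2$. A
constraint may be repeated, and then each copy counts. The input may list
relations that no constraint uses. Hence an instance can be padded without
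changing $\Delta$ or the answer.

\section{A Machine Model for W[1]}

An NRAM is a unit-cost random access machine over the nonnegative integers.
It can add, subtract and halve, and it has an instruction GUESS that
nondeterministically chooses a number not exceeding a stored bound. We use the
following theorem of Chen, Flum and Grohe.

\begin{theorem}[\cite{CFG05}]\label{thm:nram}
A parameterized problem is in \W1 if and only if it is decided by an NRAM
program with the following property, for some computable function $h$ and some
polynomial $P$. On an input of length $n$ with parameter $\kappa$, the length
of every run, the addresses it uses and the numbers it stores are at most
$h(\kappa)P(n)$, and GUESS occurs only in its last $h(\kappa)$ steps.
\end{theorem}

Our programs first build tables deterministically, and then they guess and
check. Objects are represented by their indices in precomputed lists, and
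signed numbers by pairs of nonnegative ones. A table with a constant number of
indices is stored as nested arrays of pointers, so a lookup takes $O(1)$
steps. A family of subsets of a set $X$ is stored in a trie with an array of
length $|X|$ at every node. The index of a sorted set of $p$ elements, or its
absence from the family, is then found in $O(p+1)$ steps. In the lemmas below,
the bound stated for the preprocessing time also bounds all addresses and all
stored numbers.

\section{Downward Closed Families}

A \emph{system} on a finite set $X$ is an explicit list of pairs $(S_j,E_j)$,
$j\in[m]$, where $S_j\subseteq X$ and $E_j$ is a family of subsets of $S_j$.
For $B\subseteq X$ let
\[
 \miss(B):=|\{j\in[m] : B\cap S_j\notin E_j\}|.
\]
Our aim is to test whether $\miss(B)\le\ell$ for sets $B$ of at most $p$
elements. We may therefore delete from each $E_j$ the members with more than
$p$ elements.

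Let $F_j$ consist of $\emptyset$ and all subsets of members of $E_j$. The
\emph{border} of $F_j$ is
\[
 \partial F_j:=\{U\cup\{x\} : U\in F_j,\ x\in S_j\}\setminus F_j .
\]
For $U\in F_j$ define
\[
 \mu_j(U):=\sum_{W\subseteq U,\ W\in E_j}(-1)^{|U\setminus W|},
\]
and put $\mu_j(U):=0$ for all other $U\subseteq X$. For $J\subseteq[m]$ write
$\mu_J(U):=\sum_{j\in J}\mu_j(U)$. Finally, let
\[
 L_T:=\{j : T\in\partial F_j\},\qquad
 \Out(B):=\{j : B\cap S_j\notin F_j\}.
\]

\begin{lemma}\label{lem:mobius}
For every $B\subseteq X$ we have $\Out(B)=\bigcup_{T\subseteq B}L_T$ and
$|\Out(B)|\le\miss(B)$. Moreover,
\begin{equation}\label{eq:count}
 m-\miss(B)=\sum_{U\subseteq B}\bigl(\mu_{[m]}(U)-\mu_{\Out(B)}(U)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $B\cap S_j\notin F_j$. A minimal subset of $B\cap S_j$ outside $F_j$
is nonempty, and so it lies in $\partial F_j$. Conversely, if $T\subseteq B$
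and $T\in\partial F_j$, then $T\subseteq B\cap S_j$. As $F_j$ is downward
closed, $B\cap S_j\notin F_j$. This proves the first claim. The second follows
from $E_j\subseteq F_j$.

Now let $j\notin\Out(B)$. The subsets of $B$ that belong to $F_j$ are exactly
the subsets of $B\cap S_j$. Hence
\[
 \sum_{U\subseteq B}\mu_j(U)
 =\sum_{W\in E_j}\ \sum_{W\subseteq U\subseteq B\cap S_j}(-1)^{|U\setminus W|}.
\]
The inner sum is $1$ if $W=B\cap S_j$ and $0$ otherwise. So the left side is
$1$ if $B\cap S_j\in E_j$ and $0$ otherwise. Every $j\in\Out(B)$ is counted by
$\miss(B)$, and summing over $j\notin\Out(B)$ gives \eqref{eq:count}.
\end{proof}

The values $\mu_{[m]}(U)$ can be tabulated. The correction term cannot be
tabulated directly, because $\Out(B)$ depends on all of $B$. However,
$\Out(B)$ is a union of few short lists. We tabulate all subsets of short
portions of these lists, in the manner of the Four Russians method.

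\begin{lemma}\label{lem:test}
There is a computable function $h$ with the following property. Given a system
of length $N$, integers $p,q,b\ge1$ and $\ell\le qb$, one can build tables in
time $h(p,q)(N2^b)^{O(1)}$. With these tables, for any $B\subseteq X$ with
$|B|\le p$, a deterministic program decides in $h(p,q)$ steps whether
$\miss(B)\le\ell$.
\end{lemma}

\begin{proof}
Store the family $\mathcal T:=\bigcup_j(F_j\cup\partial F_j)$ in a trie. It
has at most $2^pN^{O(1)}$ members. A set $T\notin\mathcal T$ has
$L_T=\emptyset$ and $\mu_j(T)=0$ for all $j$, so it can be ignored.

Mark $T\in\mathcal T$ as \emph{fatal} if $|L_T|>\ell$. For every other
$T\in\mathcal T$, partition $L_T$ into at most $q$ \emph{packets} of at most
$b$ elements. Let $\mathcal J$ be the family of all subsets of packets, so
$|\mathcal J|\le q2^b|\mathcal T|$. We compute three tables.
\begin{itemize}
\item Table 1 gives, for $T\in\mathcal T$, the number $\mu_{[m]}(T)$ and
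either the mark ``fatal'' or the indices in $\mathcal J$ of the packets of $T$.
\item Table 2 gives, for $J\in\mathcal J$ and $T\in\mathcal T$, the index of
$J\setminus L_T$, which again belongs to $\mathcal J$.
\item Table 3 gives $\mu_J(U)$ for $J\in\mathcal J$ and $U\in\mathcal T$.
\end{itemize}
All values $\mu_J(U)$ have absolute value at most $2^pm$, and the tables can be
filled within the stated time.

Given $B$, find its subsets $T_1,\dots,T_r$ that lie in $\mathcal T$, where
$r\le2^p$. If one of them is fatal, then $\miss(B)>\ell$ by
Lemma~\ref{lem:mobius}. Otherwise, for every $i\in[r]$ and every packet $J$ of
$T_i$, use Table~2 repeatedly to obtain
\[
 J\setminus(L_{T_1}\cup\dots\cup L_{T_{i-1}}).
\]
These are at most $q2^p$ pairwise disjoint members of $\mathcal J$, and their
union is $\Out(B)$. Hence each $\mu_{\Out(B)}(T_i)$ is a sum of at most $q2^p$
entries of Table~3. Equation~\eqref{eq:count} now yields $\miss(B)$. The whole
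computation takes $O(q4^p)$ steps.
\end{proof}

\section{$p$-Log-Size-CSP is in W[1]}\label{sec:main}

Fix an instance. The cases $k=0$, $k>|V|$, $|D|=1$ and $\ell\ge m$ can be
decided in polynomial time, so we exclude them. Then $\kappa\ge1$, and an
assignment of size $k$ exists. Put $\lambda:=\lceil\lg n/\lg\Delta\rceil$. We
have
\begin{equation}\label{eq:lambda}
 k\le\kappa\lambda,\qquad \ell\le\kappa\lg n,\qquad
 2^\lambda\le\Delta^\lambda\le2^{\lg n+\lg\Delta}\le4n^2 .
\end{equation}
Thus every quantity of the form $\Delta^{O(\lambda)}$ is polynomial in $n$.

A \emph{literal} is a pair $(v,a)$ with $v\in V$ and
$a\in D\setminus\{\mathbf0\}$. We identify an assignment with its set of
literals, and by its \emph{variables} we mean its nonzero variables. An
assignment \emph{meets} a set of variables if one of its variables lies in
that set. Two assignments are \emph{disjoint} if they have no variable in
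common. Let $V_j$ be the set of variables of $C_j$, and let $\viol(B)$ be the
number of constraints violated by $B$. An assignment of size $k$ is
\emph{optimal} if it minimizes $\viol$ among the assignments of size $k$.

Let $G$ be the graph on $V$ in which two variables are adjacent if they occur
in a common constraint. Its closed neighborhoods have at most $\Delta^2$
elements. A nonempty assignment is \emph{connected} if its variables induce a
connected subgraph of $G$. Every assignment $B$ splits into connected
\emph{components}. Each $V_j$ is a clique of $G$, so at most one component
meets it. Therefore
\begin{equation}\label{eq:additive}
 \viol(B)-\viol(\emptyset)
 =\sum_{K\text{ component of }B}\bigl(\viol(K)-\viol(\emptyset)\bigr).
\end{equation}
A component is \emph{small} if its size is at most $\lambda$, and \emph{large}
otherwise.

We use a standard way of counting connected sets. Suppose that the closed
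neighborhoods of a graph have at most $M$ elements. By traversing a spanning
tree, every connected set of at most $r$ vertices containing $v$ is the vertex
set of a walk with $2r$ entries that starts at $v$ and may pause. Hence there
are at most $M^{2r}$ such sets, and they can be listed by trying all walks.
Applying this to $G$ and then choosing values, we obtain:
\begin{itemize}
\item[$(*)$] For each $v\in V$, at most $\Delta^{5r}$ assignments have all
their variables in some connected set of at most $r$ variables that contains
$v$.
\end{itemize}

We now define three kinds of pieces. \emph{Bundles} will cover the small
components, while \emph{fine} and \emph{coarse} pieces will cover the large
ones.

\paragraph{Small components}
There may be $k$ small components, so we cannot spend $\log n$ bits on the
position of each. A greedy exchange argument, of the kind used in
kernelization, restricts their positions.

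\begin{lemma}\label{lem:small}
In polynomial time one can compute a family of assignments, called bundles,
with the following property. There is an optimal assignment whose small
components can be partitioned into at most $2\kappa$ groups, such that the
union of each group is a bundle.
\end{lemma}

\begin{proof}
For each $r\in[\lambda]$, list the connected assignments of size $r$ in
nondecreasing order of $\viol$. By $(*)$ and \eqref{eq:lambda} this takes
polynomial time. Scan the list, and keep an assignment if it is disjoint from
all those already kept from this list. Stop when $k\Delta^2$ assignments have
been kept or the list ends. A connected assignment of size $r$ is a
\emph{candidate} if it shares a variable with a kept assignment of size $r$.

Choose an optimal assignment $B$ with the fewest small components that are not
candidates. Suppose $K$ is such a component, of size $r$. It is disjoint from
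all kept assignments of size $r$, so the scan stopped before reaching it. Thus
there are $k\Delta^2$ pairwise disjoint kept assignments $K'$ of size $r$ with
$\viol(K')\le\viol(K)$. Fewer than $k\Delta^2$ variables are equal or adjacent
to a variable of $B\setminus K$, so one of these $K'$ avoids them all. The
assignment $(B\setminus K)\cup K'$ has size $k$, and its components are those
of $B$ with $K$ replaced by the candidate $K'$. By \eqref{eq:additive} it is
optimal, which contradicts the choice of $B$. So every small component of $B$
is a candidate.

For each $r$, give the kept assignments of size $r$ labels from $[k]$, using
each label at most $\Delta^2$ times. Give each candidate the label of one kept
assignment of its size with which it shares a variable. By $(*)$, the number
of candidates with a given label and size $r$ is at most
\[
 \Delta^2\cdot r\cdot\Delta^{5r}\le\Delta^{8r}.
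\]
Split $[k]$ into $\lceil k/\lambda\rceil\le\kappa$ intervals of at most
$\lambda$ labels. A \emph{bundle} is a union of pairwise disjoint candidates,
of total size at most $2\lambda$, whose labels lie in one interval.

To list the bundles, fix an interval and go through its labels in order. For
each chosen candidate with the current label, write the letter $\mathsf a$
followed by $r-1$ letters $\mathsf b$, where $r$ is its size. After each label
write $\mathsf c$. The resulting word has length at most $3\lambda$, so there
are at most $4^{3\lambda}$ words. A word determines the labels and sizes of
the candidates, and leaves at most $\Delta^{16\lambda}$ choices for them. By
\eqref{eq:lambda}, all bundles can be listed in polynomial time.

Finally, for each interval, add the small components of $B$ with labels in
that interval one at a time to a group. Close the group and start a new one as
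soon as its size reaches $\lambda$. Every group has size less than $2\lambda$,
so its union is a bundle. At most $k/\lambda\le\kappa$ groups are closed, and
each interval leaves at most one further group.
\end{proof}

\paragraph{Large components}
There are at most $\kappa$ large components, and it is easy to cut them into
few pieces. The difficulty is that one constraint may then meet all the
pieces, so that the combinations it allows are too many to list. We deal with
this by using the listed tuples as short descriptions. If a satisfied
constraint contains many literals of the solution, then one of its at most
$\Delta$ tuples names all of them.

An \emph{atom} is a single literal, or a nonempty assignment that, for some
$j$, satisfies $C_j$ and has all its variables in $V_j$. An atom has at most
$\Delta$ variables, and a variable belongs to at most
$\Delta-1+\Delta^2\le\Delta^3$ atoms. Two atoms \emph{touch} if a variable of
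one is equal or adjacent to a variable of the other. This defines a graph on
the atoms whose closed neighborhoods have at most $\Delta^6$ elements.

Let $s:=\lceil\lambda/\kappa\rceil$, so $s\le\lambda$. An assignment is
\begin{itemize}
\item \emph{fine} if its variables lie in a connected set of at most $s$
variables;
\item \emph{coarse} if it is the union of some members of a connected set of
at most $2\lambda$ atoms.
\end{itemize}
There are at most $n\Delta^{5s}$ fine assignments and at most
$n\Delta^3\Delta^{24\lambda}2^{2\lambda}$ coarse ones. Both families can be
listed in polynomial time.

\begin{lemma}\label{lem:large}
Let $B$ be an assignment of size $k$. The union of its large components can be
partitioned into at most $3\kappa^2$ fine pieces and at most $3\kappa^2$
coarse pieces with the following property. If $B$ satisfies $C_j$, then $V_j$
is met by at most $\kappa$ of the fine pieces and by at most one of the coarse
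pieces.
\end{lemma}

\begin{proof}
Let $B_j$ be the set of literals of $B$ with variable in $V_j$. Start with
$F:=\emptyset$. As long as some constraint $C_j$ satisfied by $B$ has
$|B_j\setminus F|>\kappa$, \emph{select} the atom $B_j$ and add its literals
to $F$. At most $k/\kappa\le\lambda$ atoms are selected. At the end,
\begin{equation}\label{eq:few}
 |B_j\setminus F|\le\kappa\quad\text{whenever $B$ satisfies $C_j$.}
\end{equation}
Each selected atom is connected, so it lies in one component of $F$. Hence
each component of $F$ is the union of the selected atoms it contains, and
these atoms form a connected set. Also, each component of $F$ lies in a
component of $B$.

For every large component $K$ of $B$, take a walk in $G$ with at most $2|K|$
entries whose vertex set is the set of variables of $K$. Cut it into at most
$\lceil2|K|/s\rceil$ \emph{segments} of at most $s$ consecutive entries. There
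are at most $k/\lambda\le\kappa$ large components, so the number of segments
is at most
\[
 2k/s+\kappa\le2\kappa^2+\kappa\le3\kappa^2 .
\]
Allocate each literal of $K\setminus F$ to one segment that contains its
variable. Allocate each component of $F$ inside $K$ to one segment that it
meets. For each segment, form one piece from the literals allocated to it, and
a second piece from the components of $F$ allocated to it. Discard empty
pieces. The remaining pieces partition the union of the large components.

The first piece of a segment is fine. For the second, consider the literals of
$B$ on the variables of the segment. They form a connected set of at most
$s\le\lambda$ atoms. Add the selected atoms contained in the allocated
components of $F$. Each of these components meets the segment, so we obtain a
connected set of at most $2\lambda$ atoms. The second piece is the union of
the added atoms, and thus it is coarse.

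Suppose $B$ satisfies $C_j$. By \eqref{eq:few}, at most $\kappa$ pieces of the
first kind meet $V_j$. Since $V_j$ is a clique, at most one component of $F$
meets it, and hence at most one piece of the second kind does.
\end{proof}

\paragraph{The system of pieces}
We combine the two decompositions into one system, to which
Lemma~\ref{lem:test} applies.

\begin{lemma}\label{lem:compress}
In polynomial time one can compute a set $X$ of nonempty assignments and a
system $(S_j,E_j)_{j\in[m]}$ on $X$ with the following properties.
\begin{enumerate}
\item[(a)] If the members of $\B\subseteq X$ are pairwise disjoint, then
$\viol(\bigcup\B)\le\miss(\B)$.
\item[(b)] There is a set $\B\subseteq X$ of at most $8\kappa^2$ pairwise
disjoint members such that $\bigcup\B$ is optimal and
$\miss(\B)\le\viol(\bigcup\B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases below, $S_j$ is the set of members of $X$ that meet $V_j$. Call
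a subset of $S_j$ \emph{good} if its members are pairwise disjoint and their
union satisfies $C_j$. If the members of $\B$ are pairwise disjoint, then
$\bigcup\B$ and $\bigcup(\B\cap S_j)$ agree on $V_j$. So $\bigcup\B$ satisfies
$C_j$ if and only if $\B\cap S_j$ is good. Each $E_j$ will contain only good
sets, and this gives~(a).

\emph{Case 1: $\lambda\le\kappa$.} Let $X$ consist of all assignments of size
one, and let $E_j$ consist of all good subsets of $S_j$. There is at most one
good subset for each tuple of the relation of $C_j$. We call this the
\emph{literal system}. It satisfies $\miss(\B)=\viol(\bigcup\B)$ whenever the
members of $\B$ are pairwise disjoint. Since $k\le\kappa\lambda\le\kappa^2$,
property (b) follows.

\emph{Case 2: $\kappa<\lambda$.} Then $s\kappa<\lambda+\kappa<2\lambda$. Let
$X$ consist of all nonempty bundles, fine assignments and coarse assignments.
Let $E_j$ consist of the good subsets of $S_j$ that are made up of at most
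$\kappa$ fine assignments and at most one further member of $X$.

By $(*)$, at most $\Delta\cdot\Delta^{5s}\le\Delta^{6s}$ fine assignments meet
$V_j$. So the number of sets to be examined for $E_j$ is at most
\[
 (|X|+1)(\Delta^{6s}+1)^{\kappa}\le(|X|+1)\Delta^{7s\kappa}
 \le(|X|+1)\Delta^{14\lambda},
\]
which is polynomial in $n$.

Let $B$ be the optimal assignment from Lemma~\ref{lem:small}. Let $\B$ consist
of its nonempty bundles and of its pieces from Lemma~\ref{lem:large}. These
are at most $2\kappa+6\kappa^2\le8\kappa^2$ pairwise disjoint assignments with
union $B$. Suppose $B$ satisfies $C_j$, so that $\B\cap S_j$ is good. At most
one component of $B$ meets $V_j$. If none does, $\B\cap S_j$ is empty. If a
small one does, $\B\cap S_j$ consists of one bundle. If a large one does,
$\B\cap S_j$ consists of at most $\kappa$ fine pieces and at most one coarse
piece. In each case $\B\cap S_j\in E_j$, and (b) follows.
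\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The program first computes the system of Lemma~\ref{lem:compress}. It
tabulates the size of every member of $X$ and, for every pair of members,
whether they are disjoint. It then builds the tables of Lemma~\ref{lem:test}
with
\[
 p:=8\kappa^2,\qquad q:=\kappa,\qquad b:=\lg n .
\]
This is allowed because $\ell\le qb$ by \eqref{eq:lambda}. Since $2^b<2n$,
this deterministic part takes fpt time with respect to $\kappa$.

Next, the program guesses a set $\B\subseteq X$ of at most $p$ members. It
accepts if they are pairwise disjoint, their sizes sum to $k$, and
$\miss(\B)\le\ell$. The number of steps from the first guess onward is bounded
by a computable function of $\kappa$.

If a run accepts, then $\bigcup\B$ has size $k$ and violates at most $\ell$
constraints, by Lemma~\ref{lem:compress}(a). If such an assignment exists,
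then the run that guesses the set from Lemma~\ref{lem:compress}(b) accepts.
Theorem~\ref{thm:nram} completes the proof.
\end{proof}

\section{$p$-Log-Size-CSP is W[1]-Hard for Constant Local Size}

We use the facts that \prob{Clique} is \W1-complete, that \prob{Hitting-Set}
is \W2-complete, and that a problem in \W1 can be decided in polynomial time
for each fixed value of its parameter \cite{FG06}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Membership is Theorem~\ref{thm:main}. For hardness, suppose we look for a
clique of size $r\ge2$ in a graph $H$ with at least $r$ vertices. After adding
isolated vertices, we may take its vertex set to be $\{0,1\}^d$ with $d\ge1$.

For each ordered pair of distinct $i,j\in[r]$ and each binary word $\sigma$ of
length at most $2d$, introduce a Boolean variable $x^{ij}_\sigma$. Impose the
following constraints, where $u,v$ range over $\{0,1\}^d$:
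\begin{enumerate}
\item $x^{ij}_\sigma=1$ for the empty word $\sigma$;
\item $x^{ij}_\sigma=x^{ij}_{\sigma0}+x^{ij}_{\sigma1}$, over the integers,
for $|\sigma|<2d$;
\item $x^{ij}_u=x^{ij'}_u$ for consecutive elements $j<j'$ of
$[r]\setminus\{i\}$;
\item $x^{ij}_{uv}=x^{ji}_{vu}$ for $i<j$;
\item $x^{ij}_{uv}=0$ if $u$ and $v$ are equal or nonadjacent.
\end{enumerate}
Every relation has arity at most $3$ and at most $3$ tuples. Every variable
occurs in at most $4$ constraints. Thus $\Delta\le4$.

Constraints 1 and 2 say that, for each pair $(i,j)$, the words with value $1$
are exactly the prefixes of one word $u_{ij}v_{ij}$, where
$u_{ij},v_{ij}\in\{0,1\}^d$. So every satisfying assignment has size
$k:=r(r-1)(2d+1)$. Constraints 3 say that $u_{ij}$ is a vertex $u_i$
independent of $j$. Constraints 4 then say that $v_{ij}=u_j$, and constraints
5 say that $u_1,\dots,u_r$ form a clique. Hence the instance has a satisfying
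assignment of size $k$ if and only if $H$ has a clique of size $r$. The
construction takes polynomial time, and $n\ge2^{2d}$ gives
\begin{equation}\label{eq:hard}
 k\lg\Delta\le6r^2d\le3r^2\lg n .
\end{equation}
Therefore $\kappa\le3r^2$.

(b) Apply the same construction. If $g(n)\ge3r^2$, then the modified parameter
is at most $1$ by \eqref{eq:hard}. Under the hypothesis, such instances can be
decided in polynomial time. Otherwise $n$ is bounded by a computable function
of $r$, and we use exhaustive search. So \prob{Clique} is in \FPT.

(c) Suppose we look for at most $k\ge1$ elements of a set $U$ that hit the
nonempty sets $H_1,\dots,H_r\subseteq U$, where $k\le|U|$. Put
$\ell:=(k-1)r$. Introduce Boolean variables $x_{i,u}$ for $i\in[k]$ and
$u\in U$, and regard $i$ as a row. For each row, include $\ell+1$ copies of
the constraint that the row contains exactly one $1$. For $a\in[r]$ and
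$i\in[k]$, include a constraint $C_{a,i}$ on the variables $x_{i',u}$ with
$i'\le i$ and $u\in H_a$. It says that exactly one of these variables is $1$,
and that this variable is in row $i$. Every relation has at most $|U|$ tuples.

An assignment with at most $\ell$ violations satisfies all row constraints.
The assignments that satisfy them have size $k$ and correspond to sequences
$u_1,\dots,u_k\in U$. Such an assignment satisfies $C_{a,i}$ if and only if
$i$ is the first index with $u_i\in H_a$. So its number of violations is $kr$
minus the number of sets that are hit. This is at most $\ell$ if and only if
all sets are hit. Polynomial padding ensures $\ell\le n^\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subexp}]
Assume (i). By Theorem~\ref{thm:main}, \logsize\ can be decided in time
$h(\kappa)n^{O(1)}$, and we may take $h$ increasing and time constructible.
Let $\tau:=k\lg\Delta+\ell$. Outside the trivial cases excluded in
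Section~\ref{sec:main}, we have $1\le\tau\le n^{O(1)}$. Let $a(\tau)$ be the
largest $a\ge1$ with $h(a)\le\tau$, or $1$ if there is none. Pad the instance,
if necessary, until its length reaches $2^{\lceil\tau/a(\tau)\rceil}$. Its
parameter is then at most $a(\tau)$, so it is decided in time
$2^{O(\tau/a(\tau))}n^{O(1)}$. This gives (ii), of which (iii) is a special
case.

Assume (iii), with running time $2^{O(k/a(k))}n^{O(1)}$, and consider the
construction in part (a) above. If $a(k)\ge3r^2$, the running time is
polynomial by \eqref{eq:hard}. Otherwise $k$, and hence $d$, is bounded by a
computable function of $r$, and we use exhaustive search. This gives (i).
\end{proof}

\section{$p$-WCSP and $p$-Subset-Sum with Quasi-Polynomial Weights are in W[1]}

We need to test a sum whose terms are too long to be read after the guessing
has started. The following lemma replaces it by a sum of more terms that are
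shorter by a logarithmic factor, and repeats this a constant number of times.

\begin{lemma}\label{lem:sum}
For every integer $c\ge1$ there are a computable function $h_c$ and a constant
$\alpha_c$ with the following property. Given $q,r,b\ge1$ and integers
$a_1,\dots,a_M$ of absolute value less than $2^{qb^c}$, one can build tables
in time $h_c(q,r)(M2^b)^{\alpha_c}$. With these tables, an NRAM program that
is given any $i_1,\dots,i_r\in[M]$ halts within $h_c(q,r)$ steps, and it has
an accepting run if and only if $a_{i_1}+\dots+a_{i_r}=0$.
\end{lemma}

\begin{proof}
We use induction on $c$. For $c=1$ we proceed as in \cite{Maj18}. Tabulate the
sign of each $a_i$ and the $q$ digits of $|a_i|$ in base $2^b$. Add the
positive terms and the negative terms separately, digit by digit, and compare
the results. Every carry is less than $r$, so it can be found with $O(r)$
subtractions.

Let $c\ge2$, and put $Q:=2^{b^{c-1}}$ and $L:=qb$. Let $y_i\in\mathbb Z^L$ be
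the vector of base-$Q$ digits of $|a_i|$, multiplied by the sign of $a_i$. Its
coordinates are numbered $0,\dots,L-1$. The linear map
$\phi(y):=\sum_uy(u)Q^u$ satisfies $\phi(y_i)=a_i$. For $1\le u<L$ let
$z_u:=e_u-Qe_{u-1}$, where the $e_u$ are the unit vectors. Then $\phi(z_u)=0$.

Split $\{1,\dots,L-1\}$ into $q$ possibly empty intervals of at most $b$
elements. A \emph{carry vector} is a sum $\sum_{u\in J}\varepsilon_uz_u$,
where $J$ is one of these intervals and $\varepsilon_u\in\{-1,0,1\}$. There
are at most $q3^b$ carry vectors. Put $y:=y_{i_1}+\dots+y_{i_r}$. We claim
that $\phi(y)=0$ if and only if there are carry vectors $w_1,\dots,w_{qr}$
with
\begin{equation}\label{eq:carry}
 y_{i_1}+\dots+y_{i_r}+w_1+\dots+w_{qr}=0 .
\end{equation}
If \eqref{eq:carry} holds, then applying $\phi$ gives $\phi(y)=0$. Conversely,
suppose $\phi(y)=0$, and define
\[
 \gamma_u:=Q^{-u}\sum_{v<u}y(v)Q^v\qquad(0\le u\le L).
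\]
Each $\gamma_u$ is an integer, because the sum equals
$-\sum_{v\ge u}y(v)Q^v$. We have $\gamma_0=\gamma_L=0$, and
$|y(v)|\le r(Q-1)$ gives $|\gamma_u|\le r$. Moreover,
$y(u)+\gamma_u-Q\gamma_{u+1}=0$ for $0\le u<L$. In other words,
$y+\sum_{u=1}^{L-1}\gamma_uz_u=0$. The part of this sum that belongs to one
interval is a sum of $r$ carry vectors. This proves the claim.

Let $Y$ be the list of all $y_i$ and all carry vectors. A sum of vectors is
zero if and only if its squared Euclidean norm is zero. So \eqref{eq:carry}
holds if and only if the inner products of all $r':=(r+qr)^2$ ordered pairs of
its terms add up to zero. The entries of the vectors in $Y$ have absolute
value at most $2Q$. Since $4\le Q^2$, $q\le Q^{q-1}$ and $b<Q$, every inner
product has absolute value at most
\[
 4qbQ^2<Q^{q+4}=2^{(q+4)b^{c-1}} .
\]

In the preprocessing we compute, bit by bit, the list of all
$|Y|^2\le(M+q3^b)^2$ inner products. We tabulate the position in this list of
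each pair from $Y$. We then apply the induction hypothesis to the new list,
with $q+4$ and $r'$ in place of $q$ and $r$. The total time has the required
form, with an exponent that depends only on $c$.

Given $i_1,\dots,i_r$, the program guesses the indices of $w_1,\dots,w_{qr}$.
It looks up the positions of the $r'$ inner products and runs the program for
$c-1$ on them. By the claim, some run accepts if and only if
$a_{i_1}+\dots+a_{i_r}=\phi(y)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
It suffices to treat $\prob{WCSP}(f,c)$, and we may assume $k\ge1$. Let
$b:=\lg n$. The program constructs the literal system from the proof of
Lemma~\ref{lem:compress}, which takes polynomial time for every instance. For
this system it builds the tables of Lemma~\ref{lem:test}, with $p:=k$ and
$q:=\lceil\ell/b\rceil+1$. It also builds the tables of Lemma~\ref{lem:sum}
for the list consisting of the weights and $-t$, with $q:=f(k)+1$ and
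$r:=k+1$. As $c$ is fixed, all this takes fpt time.

The program then guesses $k$ literals and checks that their variables are
distinct. It uses Lemma~\ref{lem:test} to check that at most $\ell$
constraints are violated, and Lemma~\ref{lem:sum} to check that the $k$
weights and $-t$ add up to zero. The number of steps from the first guess
onward is bounded by a computable function of $k+\lceil\ell/\lg n\rceil$. The
result follows from Theorem~\ref{thm:nram}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALW14}
A.~Abboud, K.~Lewi and R.~Williams.
Losing weight by gaining edges.
In \emph{Proc.\ ESA 2014}, LNCS 8737, pages 1--12, 2014.

\bibitem{BM14}
A.~A.~Bulatov and D.~Marx.
Constraint satisfaction parameterized by solution size.
\emph{SIAM J.\ Comput.}, 43(2):573--616, 2014.

\bibitem{Ces02}
M.~Cesati.
Perfect Code is W[1]-complete.
\emph{Inf.\ Process.\ Lett.}, 81(3):163--168, 2002.

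\bibitem{CFG05}
Y.~Chen, J.~Flum and M.~Grohe.
Machine-based methods in parameterized complexity theory.
\emph{Theor.\ Comput.\ Sci.}, 339(2--3):167--199, 2005.

\bibitem{CG07}
Y.~Chen and M.~Grohe.
An isomorphism between subexponential and parameterized complexity theory.
\emph{SIAM J.\ Comput.}, 37(4):1228--1258, 2007.

\bibitem{FG06}
J.~Flum and M.~Grohe.
\emph{Parameterized Complexity Theory}. Springer, 2006.

\bibitem{HPSSS24}
L.~Hambardzumyan, T.~Pitassi, S.~Sherif, M.~Shirley and A.~Shraibman.
An improved protocol for ExactlyN with more than 3 players.
In \emph{Proc.\ ITCS 2024}, 2024.

\bibitem{KSS26}
R.~Kar, S.~Saha and A.~Sahu.
Parameterized approximation for minimizing uncovered elements and unsatisfied
constraints. arXiv:2611.17951, 2026.

\bibitem{KV00}
P.~G.~Kolaitis and M.~Y.~Vardi.
Conjunctive-query containment and constraint satisfaction.
\emph{J.\ Comput.\ Syst.\ Sci.}, 61(2):302--332, 2000.

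\bibitem{Loh26}
M.~Lohrey.
Parameterized subset sum for integers and solvable permutation groups.
arXiv:2611.27244, 2026.

\bibitem{Maj17}
R.~Majdoddin.
Parameterized complexity of CSP for infinite constraint languages.
arXiv:1706.10153, 2017.

\bibitem{Maj18}
R.~Majdoddin.
Uniform CSP parameterized by solution size is in W[1].
arXiv:1810.04190, 2018.

\bibitem{Mar05}
D.~Marx.
Parameterized complexity of constraint satisfaction problems.
\emph{Comput.\ Complexity}, 14(2):153--183, 2005.

\bibitem{Mol26}
H.~Molter.
Running-time lower bounds under FPT $\ne$ W[1].
arXiv:2611.26080, 2026.

\bibitem{Exa26}
\emph{On problems exactly as hard as FPT $=$ W[1]}.
Preprint, arXiv:2612.10657, 2026.

\bibitem{Ran61}
R.~A.~Rankin.
Sets of integers containing not more than a given number of terms in
arithmetical progression.
\emph{Proc.\ Roy.\ Soc.\ Edinburgh Sect.\ A}, 65:332--344, 1961.

\end{thebibliography}
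\end{document}
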